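\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Pap}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lr}{L_{\mathrm{rand}}}
\newcommand{\Lo}{L_{\mathrm{opt}}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\cost}{cost}

\title{It Is NP-Hard to Beat a Random Reviewer Split\\ in Two-Phase Paper Reviewing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-phase reviewing, a conference reserves reviewers for a random fraction $\beta$ of its papers before it knows which papers these are. Jecmen et al.\ showed that a uniformly random split of the reviewers often loses little similarity compared with an oracle, and they left the complexity of finding the best split open. We ask how much of this loss an efficient algorithm can be guaranteed to recover. We work in their theoretical model, with unit loads and no spare reviewers, and fix any rational $\beta\in(0,1)$. First, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest additive error to which the best split can be approximated in randomized polynomial time is $\Theta(\beta(1-\beta))$. Second, for every $\varepsilon>0$, it is NP-hard to distinguish instances where some split removes a $1-\varepsilon$ fraction of the loss of random split from instances where no split removes an $\varepsilon$ fraction. The loss on these instances is a very small positive constant, independent of the size of the conference. At $\beta=1$, in contrast, one matching computation removes the whole loss. Third, the second result holds for similarity matrices of rank $O(\log n)$, where $n$ is the number of papers, and a constant loss is impossible at rank $o(\log n)$.
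\end{abstract}

\section{Introduction}
Large conferences assign reviewers to papers by maximizing the total similarity of the assigned pairs. With one round of reviews, this is a matching problem. With two rounds, the program chairs must also decide which reviewers to hold back. Jecmen, Zhang, Liu, Fang, Conitzer and Shah~\cite{jecmen} formalized this problem and proposed holding back a uniformly random set. They found that this \emph{random split} is close to an oracle assignment on conference data. They also proved that it does well under either of two conditions: a low-rank similarity matrix, or the existence of a high-value assignment with large loads. Their work leads to two questions.

{\bf Motivation 1: The complexity of the best split.} One argument for a simple strategy is that optimization appears to be intractable. The hardness theorem of~\cite{jecmen}, however, concerns exact optimization of a surrogate, in which the second-stage papers form one of three sets chosen by the reduction. It does not cover the true objective, in which these papers are uniformly random, and it leaves room for an approximation scheme.

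{\bf Motivation 2: Improving on random split.} Program chairs do not need the best split. They would gladly use a procedure that reliably removed a tenth of the loss of random split, even if it did so only when a nearly lossless split exists. When all papers enter the second stage, the whole loss can be removed efficiently. One might therefore expect that part of it can be removed when half of the papers, or $99\%$ of them, do so.

{\bf Problem outline.} We use the model of the theorems in~\cite{jecmen}. There are $n$ papers and $(1+\beta)n$ reviewers, and all loads equal one. A uniformly random set of $\beta n$ papers needs a second review. The \emph{suboptimality} of a split is its expected loss in mean similarity against an oracle that knows this set. The fraction $\beta\in(0,1)$ is an arbitrary fixed rational number, which our reductions are not free to choose.

{\bf Contributions.} We prove the following limits on improving the results of~\cite{jecmen}.

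First, maximizing the true objective is NP-hard, even up to additive error $c\beta(1-\beta)$ for an absolute constant $c>0$. A simple randomized algorithm matches this bound up to a constant factor (Section~\ref{sec:hard}).

Second, and as our main result, we show that the procedure sought in Motivation~2 does not exist unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No efficient algorithm can be guaranteed to remove an $\varepsilon$ fraction of the suboptimality of random split, even when some split removes a $1-\varepsilon$ fraction (Section~\ref{sec:beat}). The proof constructs similarity matrices whose suboptimality simulates edge counts in an arbitrary uniform hypergraph of bounded degree. The suboptimality of random split on these matrices does not shrink with $n$, but it is an extremely small function of $\beta$ and $\varepsilon$.

Third, we relate the main result to the two conditions of~\cite{jecmen}. It holds for matrices that have rank $O(\log n)$ and also admit an assignment of mean similarity $1$ with arbitrarily large constant loads. The order of the rank is optimal (Section~\ref{sec:cond}).

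\section{Related Work}
The closest work is~\cite{jecmen}, whose Theorem~1 is the only hardness result we know for this problem. More is known for general two-stage stochastic matching~\cite{kong,katriel,escoffier}. For a model with vertex arrivals, Feng, Niazadeh and Saberi~\cite{feng} rule out an FPTAS. Pollner, Saberi and Wikum~\cite{pollner} rule out a PTAS by adapting a reduction of Braverman et al.~\cite{braverman}. Teng and Yang~\cite{teng} recently proved APX-hardness for online matching with i.i.d.\ arrivals.

These results exclude approximation beyond some constant, whereas our main theorem places the threshold at the performance of a uniformly random solution. Our model is also more restrictive than general two-stage matching. Every second-stage paper appears in the first stage with the same similarities, and every paper advances with the same prescribed probability. Papadimitriou, Pollner, Saberi and Wajc~\cite{ppsw} encode each clause of a formula by a vertex that arrives rarely and has a large weight. We borrow the idea of weighting rare events. Since we have no rare vertices, most of our work goes into producing such events from common ones.

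Our starting point is H{\aa}stad's theorem that a random assignment cannot be beaten for splitting sets of size four~\cite{hastad}, in the version for vertex sets of a given density due to Holmerin~\cite{holmerin}. We include a proof of the form we need (Lemma~\ref{lem:pcp}) and claim no novelty for it. Our construction also uses the polynomial set systems of Nisan and Wigderson~\cite{nw}. The algorithm in Theorem~\ref{thm:add} plans for a sampled scenario, a standard device in stochastic optimization~\cite{gprs}.

\section{Problem Formulation}
An instance consists of a set $\Pap$ of $n$ papers, a set $\R$ of $m=(1+\beta)n$ reviewers, and a rational similarity matrix $S\in[0,1]^{m\times n}$. A \emph{split} is a set $\R_2\subseteq\R$ of size $\beta n$. The set $\Pap_2$ of second-stage papers is a uniformly random subset of $\Pap$ of size $\beta n$.

Take maximum-similarity perfect matchings of $\R\setminus\R_2$ to $\Pap$ and of $\R_2$ to $\Pap_2$. Let $Q(\R_2,\Pap_2)$ be their total similarity divided by $m$. The oracle obtains $Q^*(\Pap_2)=\max_{\R_2}Q(\R_2,\Pap_2)$. It can compute this value by matching all reviewers to $\Pap$ together with a second copy of $\Pap_2$. The objective and the suboptimality of a split are
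\[
f(\R_2)=\E\,Q(\R_2,\Pap_2),\qquad L(\R_2)=\E\,Q^*(\Pap_2)-f(\R_2).
\]
We write $\Lo$ for the minimum of $L$ over all splits and $\Lr$ for its average. Random split reserves each reviewer with probability
\[
\theta=\frac{\beta}{1+\beta}<\frac12 .
\]
Running times are polynomial in the size of the instance, with all other parameters fixed.

\section{Hardness}\label{sec:hard}
We begin with the additive approximability of $f$.

\begin{theorem}\label{thm:add}
There is an absolute constant $c>0$ such that the following hold for every rational $\beta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item It is NP-hard to find a split with $f(\R_2)\ge\max f-c\beta(1-\beta)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves this in expectation.
\item A randomized polynomial-time algorithm finds a split with $\E f(\R_2)\ge\max f-\beta(1-\beta)$.
\end{enumerate}
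\end{theorem}
\begin{proof}[Proof sketch]
We reduce from independent set in cubic graphs. Each vertex offers a choice that gains a constant amount of similarity, and adjacent choices interfere with constant probability. For $\beta\le1/2$, interference is triggered when one of about $1/\beta$ papers advances. For $\beta>1/2$, it is triggered when one of about $1/(1-\beta)$ papers fails to advance. The algorithm in (b) copies the oracle's split for a sampled second-stage set.
\end{proof}
Appendix~\ref{app:add} contains the full proof.

Random split always has $\Lr\le2\beta$. Indeed, it loses an expected $\theta n$ of the oracle's first-stage pairs, and the whole second stage is worth at most $\beta n$. So for $\beta\le1/2$, its worst-case error is already within an absolute constant factor of the best efficient guarantee.

\section{Beating Random Split}\label{sec:beat}
We now compare an algorithm with random split on the same instance. In this comparison no constant factor is left over.

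\subsection{Main Result}
\begin{theorem}\label{thm:main}
For every rational $\beta\in(0,1)$ and every $\varepsilon\in(0,1)$, there is a constant $\delta>0$ with the following property. Among instances with $(1-\varepsilon)\delta\le\Lr\le(1+\varepsilon)\delta$, it is NP-hard to distinguish between
\[
\text{(Yes)}\quad\Lo\le\varepsilon\delta
\qquad\text{and}\qquad
\text{(No)}\quad\Lo\ge(1-\varepsilon)\delta .
\]
\end{theorem}
\begin{proof}[Proof sketch]
It is hard to tell whether a $4$-uniform hypergraph is almost $2$-colorable, or whether every vertex set contains almost as many edges as a random set of its size. Theorem~\ref{thm:embed} below turns vertex sets into splits and edge counts into suboptimality.
\end{proof}
Appendix~\ref{app:main} contains the full proof.

\begin{corollary}
Fix a rational $\beta\in(0,1)$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\E L(\R_2)\le(1-\varepsilon)\Lr$ on all instances with $\Lo\le\varepsilon\Lr$.
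\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/3$. Yes instances satisfy $\Lo\le\varepsilon\Lr$, so on them the algorithm has expected suboptimality at most $(1-2\varepsilon/3)\delta$. On No instances every split has suboptimality at least $(1-\varepsilon/3)\delta$. A constant number of independent samples of $Q^*(\Pap_2)-Q(\R_2,\Pap_2)$ distinguishes the two cases.
\end{proof}

Theorem~\ref{thm:main} fails at $\beta=1$. There $\Pap_2$ is known in advance, so the oracle's split can be computed and has suboptimality zero.

\subsection{The Construction}
Let $H=(V,E)$ be a $k$-uniform hypergraph, with repeated edges allowed. For $Z\subseteq V$, let $h(Z)$ be the fraction of edges contained in $Z$.

\begin{theorem}\label{thm:embed}
Fix a rational $\beta\in(0,1)$, integers $k\ge2$ and $D\ge1$, and $\eta\in(0,1)$. There are constants $\delta_0>0$ and $M\in\mathbb Z_+$ and a polynomial-time algorithm as follows. The input is a $k$-uniform hypergraph $H$ with maximum degree at most $D$ and $|E|\ge|V|$. The output is an instance whose reviewers are $V\times[M]$ and at most $\eta|V|M$ others, such that:
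\begin{enumerate}[label=(\alph*)]
\item Every split has $L(\R_2)\ge\delta_0\big(\frac1M\sum_{i=1}^Mh(Z_i)-\eta\big)$, where $Z_i=\{v:(v,i)\in\R_2\}$.
\item If a random set $Z\subseteq V$ contains each vertex with probability $\theta$, then $\Lo\le\delta_0(\E h(Z)+\eta)$.
\item $|\Lr-\delta_0\theta^k|\le\eta\delta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Suppose that $k$ reviewers share $s$ suitable papers. If all $k$ are reserved, one of them is left without a suitable paper whenever fewer than $k$ of these papers advance. This has probability of order $s^{k-1}(1-\beta)^s$. If fewer are reserved, a shortage is less likely by a factor of order at least $s$. The expected shortage therefore detects whether an edge lies inside $\R_2$.

There are two obstacles. First, a reviewer lies in many edges, and the papers of one edge would relieve a shortage at another. We partition the edges into matchings and give each matching its own level of similarity. The value of $s$ grows so quickly between levels that the papers of earlier levels do not disturb the test. Second, there are fewer papers than reviewers, so different tests must share papers. We share them through a polynomial set system, and we show that all unintended violations of Hall's condition are much rarer than the intended ones.
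\end{proof}
Appendix~\ref{app:embed} contains the full proof.

Applying the theorem to a large complete $4$-uniform hypergraph gives an unconditional example. For every rational $\beta\in(0,1)$ and $\varepsilon\in(0,1)$, some instance has $\Lo\ge(1-\varepsilon)\Lr>0$ (see the end of Appendix~\ref{app:main}).

\section{Low Rank and Large-Load Assignments}\label{sec:cond}
\subsection{Theoretical Bounds}
Let $\mu$ and $\beta\mu$ be positive integers. A \emph{load-$\mu$ assignment} gives each paper $(1+\beta)\mu$ distinct reviewers and each reviewer $\mu$ papers. The second condition of~\cite{jecmen} asks for such an assignment with high mean similarity.

\begin{theorem}\label{thm:cond}
Fix $\mu$ as above. The instances in Theorems~\ref{thm:main} and~\ref{thm:embed} can be required both to have a load-$\mu$ assignment of mean similarity $1$ and to have rank at most $C\log n$. The constant $C$ depends only on the fixed parameters, and all constants may now depend on $\mu$.
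\end{theorem}
\begin{proof}[Proof sketch]
The instances can be partitioned into balanced blocks of similarity $1$. Apart from some all-ones rows, the construction prescribes only a constant number of entries in each row. We fill in the other entries by interpolating with nearly orthogonal vectors.
\end{proof}

The rank cannot be of smaller order. This follows from a one-scale version of the covering argument in~\cite[Theorem~3]{jecmen}.

\begin{proposition}\label{prop:rank}
If $S$ has rank $d$, then $\Lr\le2\alpha+2\sqrt{(3/\alpha)^d/n}$ for every $\alpha\in(0,1]$. In particular, $\Lr\to0$ if $d=o(\log n)$.
\end{proposition}
Both statements are proved in Appendix~\ref{app:cond}.

\subsection{Interpretation of Results}
A deep reviewer pool makes the loss of random split small, as shown in~\cite{jecmen}. Theorem~\ref{thm:cond} shows that it does not make the remaining loss easy to recover. Optimizing the split may still help at a particular conference. However, any guarantee of a fixed proportional improvement has to rest on structure beyond a constant-load assignment of high value or logarithmic rank.

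\section{Conclusion}
For every fixed rational $\beta\in(0,1)$, it is NP-hard to detect whether the suboptimality of random split can be almost eliminated or can hardly be reduced. We also determined the additive approximability of the best split up to a constant factor.

These are worst-case statements for unit loads, and the matrices in Theorem~\ref{thm:main} do not resemble conference data. The main quantitative limitation is the size of $\delta$. In our proof, $1/\delta$ is a tower of exponentials whose height depends on $\varepsilon$. Theorem~\ref{thm:add} has a gap of the optimal order, but it loses a constant factor. We do not know how large $\delta$ can be in Theorem~\ref{thm:main}, or whether that theorem holds for similarities in $\{0,1\}$.

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\section{Proofs}
Throughout, $Y\in\{0,1\}^{\Pap}$ has independent coordinates of mean $\beta$, and a paper $p$ is \emph{active} if $Y_p=1$. We couple $\Pap_2$ with $Y$ by adding or removing uniformly random papers until the active set has size $\beta n$. This gives
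\begin{equation}\label{eq:couple}
\E\|Y-\one_{\Pap_2}\|_1\le\sqrt n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}
For (b), draw an independent copy $\Pap_2'$ of $\Pap_2$ and output the oracle's split for $\Pap_2'$. Keeping the oracle's pairs wherever possible gives $Q(\R_2,\Pap_2)\ge Q^*(\Pap_2')-|\Pap_2'\setminus\Pap_2|/m$. Now use $\E Q^*\ge\max f$ and $\E|\Pap_2'\setminus\Pap_2|=\beta(1-\beta)n$.

For (a), let $G$ be a cubic graph with $N$ vertices and independence number $\alpha(G)\ge N/4$. Maximum independent set is APX-hard in cubic graphs~\cite{ak}. Hence, for an absolute constant $\gamma_0>0$, it is NP-hard to find an independent set of size $\alpha(G)-\gamma_0N$.

We will construct \emph{core} papers and reviewers, with all unspecified similarities equal to zero. For a set $W$ of core reviewers, let $F(W)$ be the sum of two terms. The first is the maximum weight of a matching of the other core reviewers to all papers. The second is the expected maximum weight of a matching of $W$ to the active papers. These matchings need not be perfect and use only pairs of positive similarity. To each $U\subseteq V(G)$ we will associate a set $W_U$ such that:
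\begin{enumerate}[label=(\roman*)]
\item Any $W$ can be changed into some $W_U$ in polynomial time without decreasing $F$.
\item $F(W_U)=F_0+\phi(U)$, where $F_0$ does not depend on $U$ and $\phi$ is submodular.
\item For some $\sigma\ge2^{-13}$, we have $\phi(U)=\sigma|U|$ for independent sets $U$, and $\phi(\{v,w\})\le\sigma$ for edges $vw$.
\end{enumerate}
If $U$ contains an edge $vw$, then $\phi(U)-\phi(U\setminus\{v\})\le\phi(\{v,w\})-\phi(\{w\})\le0$. So from any $W$ we can compute an independent set $U$ with $F(W)\le F_0+\sigma|U|$.

We pad the instance with papers and reviewers of zero similarity. We choose $n$ to be at least the number of core papers and the number of core reviewers, with $\beta n$ an integer that is at least $\max_U|W_U|$. There are then at least $\beta n$ padding reviewers, so every $W_U$ extends to a split by adding padding reviewers. For large $N$, both constructions below allow $n=O(N/(\beta(1-\beta)))$ with an absolute constant.

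By~\eqref{eq:couple}, a split with core part $W$ has $|mf(\R_2)-F(W)|\le\sqrt n$. A split within $r$ of $\max f$ therefore gives an independent set of size at least $\alpha(G)-(rm+2\sqrt n)/\sigma$. For $r\le2c\beta(1-\beta)$, this is $\alpha(G)-O(cN)-o(N)$. Part (a) follows for small $c$, using Markov's inequality in the randomized case.

It remains to give the constructions. In both, submodularity holds because the maximum weight of a bipartite matching is submodular in the set of available reviewers~\cite{shapley}.

\paragraph{Case $\beta\le1/2$.} Set
\[
t=\lfloor1/\beta\rfloor,\qquad \pi=1-(1-\beta)^{3t},\qquad \sigma=\tfrac12t\beta(1-\beta)^{5t+1},\qquad \lambda=\frac{\pi/2-\sigma}{1-\beta(1-\pi)} .
\]
Since $t\beta\ge1/2$ and $(1-\beta)^t\ge1/4$, we have $\sigma\ge2^{-13}$. Since $2\sigma\le\pi\le1-\beta(1-\pi)$, we have $\lambda\in[0,1/2]$.

Each edge of $G$ has $t$ papers, and each of these has a private reviewer of similarity $1$. Each vertex has one reviewer and one home paper. This reviewer has similarity $\lambda$ with the home paper and $1/2$ with the $3t$ papers of the incident edges. Let $W_U$ consist of the reviewers of the vertices in $U$.

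Moving a private reviewer to stage one gains at least $1/2$ there and loses at most $\beta$ in stage two. This proves (i). The first-stage value of $W_U$ is $3Nt/2+\lambda(N-|U|)$. So (ii) holds with $\phi(U)$ equal to the expected second-stage value minus $\lambda|U|$.

A single vertex has $\phi(\{v\})=\pi/2+\beta(1-\pi)\lambda-\lambda=\sigma$, and nonadjacent vertices share no papers. Adjacent vertices have $5t+2$ papers between them. With probability $2\sigma$, exactly one of these is active and it belongs to the shared edge. The two reviewers then obtain $1/2$ less together than separately. This proves (iii).

\paragraph{Case $\beta>1/2$.} Let $t$ be the least integer such that $\omega=\beta^{t+1}\le1/2$. Then $\omega\ge1/4$ and $t\le1/(1-\beta)$. Set
\[
\sigma=\frac{\omega(1-\omega)^6}{16}\ge2^{-12},\qquad
\lambda=\frac{1-(1-\omega)^3-\omega(1-\omega)^5}{16\beta}\in[0,1/8].
\]
Each vertex and each edge of $G$ has one \emph{hub} paper and $t$ \emph{satellite} papers. Each satellite has two \emph{twin} reviewers, who have similarity $1$ with it and $1/2$ with its hub. Each vertex $v$ also has a home paper and two reviewers $v^+,v^-$, both of similarity $1/2$ with the hub of $v$. In addition, $v^+$ has similarity $1/16$ with the hubs of the three incident edges, and $v^-$ has similarity $\lambda$ with the home paper. Let $W_U$ contain one twin from each pair, $v^+$ for $v\in U$, and $v^-$ for $v\notin U$.

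Call a hub \emph{open} in a stage if it and all its satellites are present in that stage. All hubs are open in stage one. In stage two they are open independently with probability $\omega$.

If two twins are in the same stage, moving one loses at most $1/2$ there and gains at least $\beta$ in the other stage. So we may separate all twins. Every optimal matching then gives each present satellite to its twin. Next suppose that $v^+$ and $v^-$ are in the same stage. Moving $v^-$ loses at most $1/8$, because $v^+$ can take over the hub of $v$ if necessary. In the other stage this hub was unused whenever it was open, so the gain is at least $\omega/2\ge1/8$. This proves (i).

The first-stage value of $W_U$ does not depend on $U$. In stage two, a hub that is present but not open can be given to a twin whose satellite is absent. Such a twin has no other use, and no reviewer has higher similarity with that hub. An open vertex hub goes to whichever of $v^+,v^-$ is present. None of these contributions depends on $U$.

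Let $\nu(U)$ be the size of a maximum matching, by incidence, between the vertices of $U$ whose hubs are not open and the edges whose hubs are open. The remaining contributions give (ii) with
\[
\phi(U)=\tfrac1{16}\E\,\nu(U)-\lambda\beta(1-\omega)|U| .
\]
The choice of $\lambda$ gives $\phi(\{v\})=\sigma$, and $\phi$ is additive on independent sets. For an edge $vw$, consider the hubs of $v$, $w$ and their five incident edges. With probability $\omega(1-\omega)^6$, only the hub of $vw$ is open. Then $\nu(\{v,w\})=\nu(\{v\})+\nu(\{w\})-1$. This proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Theorem~\ref{thm:embed} and the following form of the results of~\cite{hastad,holmerin}, which we prove afterwards.

\begin{lemma}\label{lem:pcp}
For every $\eta>0$ there is a $D$ such that the following two cases are NP-hard to distinguish, for $4$-uniform hypergraphs with maximum degree at most $D$ and $|E|\ge|V|$.

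(Yes) Some $2$-coloring of $V$ leaves at most an $\eta$ fraction of the edges monochromatic.

(No) Every $Z\subseteq V$ has $h(Z)\ge(|Z|/|V|)^4-\eta$.
\end{lemma}

Take $\eta=\varepsilon\theta^4/3$. Apply Theorem~\ref{thm:embed} with $k=4$ to these hypergraphs, and put $\delta=\delta_0\theta^4$. Part (c) gives the required bounds on $\Lr$.

In the Yes case, pick one of the two colors uniformly, and keep each vertex of that color with probability $2\theta<1$. The resulting set $Z$ contains each vertex with probability $\theta$, and $h(Z)\le\eta$. By part (b), $\Lo\le2\eta\delta_0\le\varepsilon\delta$.

In the No case, consider any split. It has $\theta m$ reviewers, of which at least $(\theta-\eta)|V|M$ lie in $V\times[M]$. By convexity,
\[
\frac1M\sum_ih(Z_i)\ge(\theta-\eta)^4-\eta\ge\theta^4-2\eta .
\]
Part (a) gives $\Lo\ge\delta_0(\theta^4-3\eta)=(1-\varepsilon)\delta$.\qed

\begin{proof}[Proof of Lemma~\ref{lem:pcp}]
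A Label Cover instance is a bipartite graph on $U\cup W$ with a map $\pi_{wu}:[K]\to[K']$ on each edge. A labeling satisfies an edge if $\pi_{wu}$ sends the label of $w$ to the label of $u$. For every $\gamma>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\gamma$ fraction of the edges can be satisfied. This holds for biregular graphs with constant degrees and constant $K,K'$, where $K$ can be taken arbitrarily large. (Apply parallel repetition~\cite{raz} to 3SAT-5~\cite{feige}.) Choose $\tau\le\min(\eta/3,1/2)$ with $1/\tau\in\mathbb Z_+$. Take $\gamma=4\tau^3$, and take $K$ with $6(1-\tau)^K\le\tau$.

Let $V=W\times\{\pm1\}^K$, and draw four vertices as follows. Choose a uniform $u\in U$ and independent uniform neighbors $w,w'$ of $u$, with maps $\pi,\pi'$. Choose uniform $z\in\{\pm1\}^{K'}$ and $x,x'\in\{\pm1\}^K$. Let $\xi,\xi'\in\{\pm1\}^K$ have independent coordinates that equal $-1$ with probability $\tau$. Output $(w,x),(w,y),(w',x'),(w',y')$, where
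\[
y_a=x_az_{\pi(a)}\xi_a,\qquad y'_a=-x'_az_{\pi'(a)}\xi'_a .
\]

Given a satisfying labeling, color $(w,x)$ by the coordinate of $x$ at the label of $w$. With probability at least $1-2\tau$, the four colors have product $-1$ and so are not all equal.

Now suppose that at most a $\gamma$ fraction of the edges can be satisfied, and let $Z\subseteq V$ have density $\rho$. For $A\subseteq[K]$, let $p_w(A)$ be the squared Fourier coefficient at $A$ of $x\mapsto\one[(w,x)\in Z]$. Then $\sum_Ap_w(A)\le1$. Let $\pi^\oplus(A)$ be the set of labels with an odd number of preimages in $A$. By Fourier expansion, the probability that all four vertices lie in $Z$ is
\[
\E_{u,w,w'}\sum_{A,A':\ \pi^\oplus(A)=(\pi')^\oplus(A')}(-1)^{|A'|}(1-2\tau)^{|A|+|A'|}\,p_w(A)\,p_{w'}(A').
\]
The term $A=A'=\emptyset$ contributes at least $\rho^4$, by biregularity and Jensen's inequality. In a negative term $|A'|$ is odd, so $\pi(A)\cap\pi'(A')\ne\emptyset$.

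To bound the negative terms, label $w$ by drawing a nonempty set $A$ with probability $p_w(A)$ and then a uniform element of $A$. With the remaining probability use an arbitrary label. Label $u$ by projecting a fresh label of a random neighbor $w'$. This labeling satisfies an expected fraction of at least
\[
\E_{u,w,w'}\sum_{A,A':\ \pi(A)\cap\pi'(A')\ne\emptyset}\frac{p_w(A)\,p_{w'}(A')}{|A||A'|}
\]
of the edges, so this quantity is at most $\gamma$. Since $(1-2\tau)^a\le1/(2\tau a)$ for $a\ge1$, the negative terms total at most $\gamma/(4\tau^2)=\tau$ in absolute value.

The four vertices fail to be distinct with probability at most $6(1-\tau)^K\le\tau$. Conditioning on distinctness thus changes any probability by at most $\tau$. For each $u$, the remaining choices can be listed as a constant number of equally likely outcomes. Let each outcome with four distinct vertices be an edge, and repeat all edges a constant number of times to ensure $|E|\ge|V|$. The degrees are bounded, and in both cases the total error is at most $3\tau\le\eta$.
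\end{proof}

The complete $4$-uniform hypergraph on at least $6/\eta$ vertices satisfies the No condition. This gives the unconditional example stated after Theorem~\ref{thm:embed}.

\subsection{Proof of Theorem~\ref{thm:embed}}\label{app:embed}
We first build a bipartite graph between reviewers and papers, in which each paper has a level. We then estimate the number of reviewers left unmatched by the papers up to each level. Finally, we choose similarities that combine these numbers into an edge count.

\subsubsection{The graph}
Fix $\mu\in\mathbb Z_+$ with $\beta\mu\in\mathbb Z$, and set
\[
J=kD+1,\qquad\Lambda=\lceil2J/\eta\rceil,\qquad\zeta=\eta/(4J).
\]
Let $b$ be a multiple of $\mu$ with $2k\Lambda/\sqrt b\le\beta/100$. Put $B=(1+\beta)b$ and $s_0=b$. We choose powers of two $s_1,\dots,s_J$ in order, each sufficiently large in terms of the earlier parameters. Define
\[
M_j=B\lceil\Lambda s_j^2/B\rceil,\qquad
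\kappa_j=\Pr[\mathrm{Binom}(s_j,\beta)\le k-1],\qquad
\delta_0=\frac{1}{4J}\min_{1\le j<J}\kappa_j .
\]
We require that $s_j\ge8ks_{j-1}$, that $M_j\le2\Lambda s_j^2\le s_j^3$, and that $s_j$ is large enough for Lemma~\ref{lem:def} below. We also take $s_J$ large enough that $\kappa_J\le\delta_0$. Lastly, let $M$ be a common multiple of $\mu M_1,\dots,\mu M_J$ with $6/\sqrt M\le\eta\delta_0/4$. None of these constants depends on $H$.

Greedily color the edges of $H$ with colors $1,\dots,J-1$, so that edges of the same color are disjoint. For $j\in[J]$, let $\Pi_j$ be the partition of $V$ into the edges of color $j$ and singletons. In particular, $\Pi_J$ consists of singletons.

The reviewers in $\X=V\times[M]$ are called \emph{specialists}, and the sets $V\times\{i\}$ are called \emph{layers}. For a divisor $\ell$ of $M$, an \emph{$\ell$-interval} is one of the $M/\ell$ consecutive intervals of length $\ell$ that partition $[M]$. For $A\subseteq\X$, let $N_j(A)$ be the set of papers of level at most $j$ that are adjacent to $A$. We create papers level by level.

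\paragraph{Level $0$.} A \emph{block} is a set $\{v\}\times I$, where $I$ is a $B$-interval. Each block receives $b$ new papers, adjacent to all its members.

\paragraph{Level $j\ge1$.} A \emph{team} is a set $e\times\{i\}$ with $e\in\Pi_j$. A \emph{cohort} is a set $e\times I$ with $e\in\Pi_j$ and $I$ an $M_j$-interval. A cohort is thus a union of $M_j$ teams, and it is also a union of blocks.

Each cohort receives a \emph{pool} of $s_j^2$ new papers, identified with $\mathbb F_{s_j}^2$. Assign distinct polynomials of degree at most two over $\mathbb F_{s_j}$ to its teams. This is possible because $M_j\le s_j^3$. For each team $T$, choose a set $C_T$ of $s_j-|N_{j-1}(T)|$ points on the graph of its polynomial. Make $C_T$ adjacent to all members of $T$.

By induction, each specialist has at most $s_{j-1}$ neighbors below level $j$. Hence the construction is well defined, and
\begin{equation}\label{eq:size}
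|N_j(T)|=s_j,\qquad |C_T|\ge s_j-ks_{j-1}\ge\tfrac78s_j .
\end{equation}
Two sets $C_T$ in one pool share at most two papers. So any $a\le s_j/8$ teams of one cohort satisfy
\begin{equation}\label{eq:expand}
\Big|\bigcup_TC_T\Big|\ge\tfrac78as_j-a(a-1)\ge\tfrac34as_j .
\end{equation}

The total number $n'$ of pool papers is a multiple of $\mu$ and is at most $J|V|M/\Lambda$. We add $(1+\beta)n'\le\eta|V|M$ further reviewers, called \emph{generalists}. Now $m=(1+\beta)n$ and $|\X|\le m\le2|\X|$.

\subsubsection{Unmatched reviewers}
Let $X\subseteq\X$ and $y\in\mathbb Z_{\ge0}^{\Pap}$. We regard paper $p$ as having $y_p$ slots, and write $y(N)=\sum_{p\in N}y_p$. Let $\df_j(X,y)$ be the number of members of $X$ left unmatched by a maximum matching to adjacent slots of level at most $j$. Adding or removing one reviewer or one slot changes $\df_j$ by at most one. Let $t_j(X)$ be the number of level-$j$ teams of size $k$ contained in $X$.

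If such a team has fewer than $k$ active papers in $N_j(T)$, then one of its members is unmatched. The teams are disjoint, so~\eqref{eq:size} gives, for every fixed $X$,
\begin{equation}\label{eq:lower}
\E\df_j(X,Y)\ge\kappa_jt_j(X).
\end{equation}

The next lemma shows that all other shortages are negligible on the scale $\kappa_j$. Call a random set $X\subseteq\X$ \emph{balanced} if it is independent of $Y$, its intersections with the layers are independent, and it contains each specialist with probability $\theta$.

\begin{lemma}\label{lem:def}
Let $j\in[J]$, and let $s_j$ be sufficiently large in terms of $\beta,k,\zeta,\Lambda,s_0,\dots,s_{j-1}$. Then every balanced $X$ satisfies
\begin{align*}
\E\df_j(X,Y)&\le\kappa_j\E t_j(X)+\zeta\kappa_j|\X|,\\
\E\df_j(\X\setminus X,\one)&\le\zeta\kappa_j|\X|,\\
\E\df_j(\X,\one+Y)&\le\zeta\kappa_j|\X|.
\end{align*}
\end{lemma}
\begin{proof}
Write $s=s_j$. Teams and cohorts are those of level $j$. Asymptotic notation refers to $s\to\infty$ with the listed parameters fixed, and is uniform in $H$, $M$ and the distribution of $X$. Note that
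\[
\kappa_j=\Theta\big(s^{k-1}(1-\beta)^s\big).
\]
Let $(X',y)$ be any of the three pairs in the statement. In each case $y\ge Y$ coordinatewise.

\paragraph{Step 1: Removing bad cohorts.} The \emph{overflow} of a block is the positive part of the number of its members in $X'$ minus the number of slots of its level-$0$ papers. In all three cases these two numbers have equal means, because
\[
\theta B=\beta b,\qquad(1-\theta)B=b,\qquad B=(1+\beta)b .
\]
The members of a block lie in distinct layers. The difference therefore has variance at most $(B+b)/4\le b$, and the expected overflow is at most $\sqrt b$.

Call a cohort \emph{good} if both of the following hold, and \emph{bad} otherwise.
\begin{enumerate}[label=(G\arabic*)]
\item The total overflow of its blocks is at most $\beta s^2/50$.
\item For any $s/8$ of its teams, the union of their sets $C_T$ contains at least $\beta s^2/50$ active papers.
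\end{enumerate}
A cohort has at most $2k\Lambda s^2/b$ blocks, so its expected total overflow is at most $\beta s^2/100$. Grouping the blocks by $B$-interval writes this total as a sum of $O(s^2)$ independent variables in $[0,kB]$. By Hoeffding's inequality, (G1) fails with probability $e^{-\Omega(s^2)}$.

By~\eqref{eq:expand}, each union in (G2) has at least $3s^2/32$ papers. By the Chernoff bound, it has too few active papers with probability $e^{-\Omega(s^2)}$. There are at most $(s^3)^{s/8}=e^{O(s\log s)}$ such unions. So a cohort is bad with probability $e^{-\Omega(s^2)}=o(\kappa_j)$. Remove all members of bad cohorts from $X'$. The expected number removed is $o(\kappa_j)|\X|$.

\paragraph{Step 2: Minimal violations of Hall's condition.} A \emph{circuit} is an inclusion-minimal set $A$ of remaining members of $X'$ with $y(N_j(A))<|A|$. Deleting one member of each circuit restores Hall's condition. Hence $\df_j(X',y)$ is at most the number of removed reviewers plus the number of circuits.

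We claim that a circuit $A$ meets fewer than $s/8$ teams of each cohort. Suppose otherwise, and let $A'$ be the part of $A$ in an offending cohort. This cohort is good. By (G1), $A'$ is adjacent to at least $|A'|-\beta s^2/50$ slots of level $0$. By (G2), it is adjacent to at least $\beta s^2/50$ slots of level $j$. None of these slots is adjacent to a specialist outside the cohort. Therefore
\[
y(N_j(A\setminus A'))\le y(N_j(A))-|A'|<|A\setminus A'| .
\]
This is impossible if $A'=A$, and otherwise it contradicts minimality. The claim follows.

Different cohorts have disjoint pools. So the claim and~\eqref{eq:expand} show that a circuit meeting $a$ teams in total has
\begin{equation}\label{eq:circuit}
|N_j(A)|\ge\tfrac34as .
\end{equation}

Join two teams $T,T'$ if $N_j(T)\cap N_j(T')\ne\emptyset$. By minimality, the teams met by a circuit form a connected set in this graph. A paper of level at most $j$ is adjacent to at most $ks^3$ specialists, so the graph has maximum degree at most $ks^4$.

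\paragraph{Step 3: Counting circuits.} There are three kinds of circuit.

First, consider circuits that meet $a\ge2$ teams. A connected set of $a$ teams can be traversed by a walk with $2(a-1)$ steps. There are thus at most $|\X|(ks^4)^{2a}$ such sets, and each gives at most $2^{ka}$ candidates for $A$. Fix a candidate that satisfies~\eqref{eq:circuit}, and fix $u=3as/4$ of its neighbors. If the candidate is a circuit, then fewer than $ka$ of these papers are active. This has probability at most
\[
\binom{u}{ka}(1-\beta)^{u-ka}\le\big((es)^k(1-\beta)^{3s/4-k}\big)^a .
\]
The expected number of circuits of the first kind is therefore at most
\[
|\X|\sum_{a\ge2}\Big(k^2s^8(2es)^k(1-\beta)^{3s/4-k}\Big)^a
\le|\X|\,s^{O(1)}(1-\beta)^{3s/2}=o(\kappa_j)|\X| .
\]

Second, consider circuits that lie in one team $T$ and have at most $k-1$ members. There are at most $2^k|\X|$ candidates. Each requires that at most $k-2$ papers of $C_T$ are active. By~\eqref{eq:size}, $|C_T|=s-O(1)$, so this has probability $O(s^{k-2}(1-\beta)^s)=o(\kappa_j)$.

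Third, a circuit may be a whole team of size $k$. For the pair $(X,Y)$, the expected number of these is at most $\kappa_j\E t_j(X)$. For the other two pairs there are none, because $y\ge\one$ and $|N_j(T)|=s\ge k$.

All the error terms together are $o(\kappa_j)|\X|$, which is at most $\zeta\kappa_j|\X|$ for large $s$.
\end{proof}

\subsubsection{The similarities}
Define
\[
w_j=\frac{\delta_0m}{\kappa_jM|E|}\quad(1\le j<J),\qquad c_\ell=\sum_{1\le j<\ell}w_j\quad(0\le\ell\le J).
\]
Since $m\le2|V|M$ and $|E|\ge|V|$, we have $w_j\le1/(2J)$. Thus $0=c_0=c_1\le\dots\le c_J\le1/2$.

Generalists have similarity $1$ with all papers. A specialist has similarity $1-c_\ell$ with each adjacent paper of level $\ell$. The remaining similarities may be any numbers in $[0,1/2]$, for example zero.

The cost of a pair is one minus its similarity. For a set $R$ of reviewers and a slot vector $y$ with $y(\Pap)=|R|$, let $\cost(R,y)$ be the minimum cost of a perfect assignment. Then
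\begin{equation}\label{eq:three}
mL(\R_2)=\E\cost(\R_2,\one_{\Pap_2})+\cost(\R\setminus\R_2,\one)-\E\cost(\R,\one+\one_{\Pap_2}).
\end{equation}

\begin{lemma}\label{lem:cost}
Let $\Phi=\sum_{j=1}^{J-1}w_j\df_j$ and $\Phi^+=\Phi+\df_J$. Then
\[
\Phi(R\cap\X,y)\le\cost(R,y)\le\Phi^+(R\cap\X,y).
\]
\end{lemma}
\begin{proof}
Given an assignment, charge $w_j$, for each $1\le j<J$, to every specialist who is not assigned to an adjacent paper of level at most $j$. A specialist assigned to an adjacent paper of level $\ell$ is charged exactly the cost $c_\ell$. Any other specialist is charged $c_J\le1/2$ and has cost at least $1/2$. At least $\df_j$ specialists are charged $w_j$, which proves the lower bound.

For the upper bound, take a maximum matching of the specialists to adjacent slots of level at most $1$. Extend it by augmenting paths to a maximum matching for levels at most $2$, and continue up to level $J$. Augmentation never frees a matched slot. So the final matching is maximum for every $j$ simultaneously, and exactly $\df_j$ specialists are charged $w_j$. Complete the assignment arbitrarily. The $\df_J$ unmatched specialists cost at most one each, and the generalists cost nothing.
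\end{proof}

We now finish the proof of Theorem~\ref{thm:embed}. If $X\subseteq\X$ has layers $Z_1,\dots,Z_M$, the choice of weights gives
\begin{equation}\label{eq:count}
\frac1m\sum_{j=1}^{J-1}w_j\kappa_jt_j(X)=\frac{\delta_0}{M}\sum_{i=1}^Mh(Z_i).
\end{equation}
Also $t_J(X)=0$. For each of its three pairs, the error terms of Lemma~\ref{lem:def} contribute at most
\begin{equation}\label{eq:error}
\frac{\zeta|\X|}{m}\Big(\sum_{j=1}^{J-1}w_j\kappa_j+\kappa_J\Big)\le J\zeta\delta_0=\frac{\eta\delta_0}{4}
\end{equation}
to $\E\Phi^+/m$.

Let $Z$ be as in part (b), and let the layers of $X$ be independent copies of $Z$. Then $X$ is balanced. Add each generalist to $X$ independently with probability $\theta$. The size of the resulting set has mean $\theta m=\beta n$ and variance at most $M|V|^2+m$. Add or remove uniformly random reviewers to obtain a split $\widetilde\R_2$. The expected number of changes is at most $2m/\sqrt M$.

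By~\eqref{eq:couple}, replacing $Y$ by $\one_{\Pap_2}$ changes at most $m/\sqrt M$ slots in expectation. One change of a reviewer or slot affects $\Phi$ and $\Phi^+$ by at most $2$. The two replacements together therefore alter $\E\Phi/m$ and $\E\Phi^+/m$ by at most $6/\sqrt M\le\eta\delta_0/4$.

Combining Lemmas~\ref{lem:def} and~\ref{lem:cost} with~\eqref{eq:lower}, \eqref{eq:count} and~\eqref{eq:error}, we obtain
\begin{align*}
\Big|\tfrac1m\E\cost(\widetilde\R_2,\one_{\Pap_2})-\delta_0\E h(Z)\Big|&\le\eta\delta_0/2,\\
0\le\tfrac1m\E\cost(\R\setminus\widetilde\R_2,\one)&\le\eta\delta_0/2,\\
0\le\tfrac1m\E\cost(\R,\one+\one_{\Pap_2})&\le\eta\delta_0/2 .
\end{align*}
By~\eqref{eq:three}, $|\E L(\widetilde\R_2)-\delta_0\E h(Z)|\le\eta\delta_0$. This proves (b). If $Z$ contains the vertices independently, then $\widetilde\R_2$ is a uniform split and $\E h(Z)=\theta^k$. This proves (c).

Finally, fix any split. By Lemma~\ref{lem:cost}, \eqref{eq:couple}, \eqref{eq:lower} and~\eqref{eq:count},
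\[
\tfrac1m\E\cost(\R_2,\one_{\Pap_2})\ge\frac{\delta_0}{M}\sum_ih(Z_i)-\frac{\eta\delta_0}{4}.
\]
The first-stage cost is nonnegative, and the oracle's cost was bounded above. So~\eqref{eq:three} proves (a). All similarities are rational numbers computable in polynomial time, and $n=O(|V|)$.\qed

\subsection{Proofs of Theorem~\ref{thm:cond} and Proposition~\ref{prop:rank}}\label{app:cond}
\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Use the given $\mu$ in Appendix~\ref{app:embed}. Each block has similarity $1$ with its $b$ papers, and the generalists have similarity $1$ with the $n'$ pool papers. Both $b$ and $n'$ are multiples of $\mu$. The instance can therefore be partitioned into groups of $\mu$ papers and $(1+\beta)\mu$ reviewers, with similarity $1$ inside each group. Assigning all pairs inside each group gives the load-$\mu$ assignment.

For the rank, we choose the unprescribed entries. Each specialist has at most $\Delta=s_J$ neighbors. Let $d=\lceil128\Delta^2\ln(2n)\rceil$. Greedily choose vectors $x_p\in\{\pm1\}^d$, one for each paper, so that $\Gamma_{pq}=\langle x_p,x_q\rangle/d$ satisfies $|\Gamma_{pq}|\le1/(8\Delta)$ for $p\ne q$. By Hoeffding's inequality, each chosen vector rules out at most a $1/n$ fraction of the cube. So the search succeeds, and it takes time $2^d\,\mathrm{poly}(n)=\mathrm{poly}(n)$.

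Consider a specialist $r$ with neighbor set $N$, and let $\ell(q)$ denote the level of paper $q$. Solve the system
\[
\sum_{p\in N}\lambda_p\Gamma_{pq}=\tfrac34-c_{\ell(q)}\qquad(q\in N).
\]
Its matrix has unit diagonal, and the absolute off-diagonal entries in each row sum to at most $1/8$. Hence a solution exists and has $\|\lambda\|_\infty\le(3/4)/(7/8)<1$. For every paper $q$, set $S_{rq}=\frac14+\sum_{p\in N}\lambda_p\Gamma_{pq}$. This takes the prescribed value on $N$ and lies in $[1/8,3/8]$ elsewhere. All rows of $S$ lie in the span of $\one$ and the rows of $\Gamma$, so $S$ has rank at most $d+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The columns of $S$ lie in the unit ball of a $d$-dimensional subspace of $\ell_\infty^m$. By comparing volumes, a maximal $\alpha$-separated set of columns has at most $(3/\alpha)^d$ members. So the papers can be divided into at most $(3/\alpha)^d$ classes, within which any reviewer's similarities differ by at most $2\alpha$.

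Suppose that class $i$ has $n_i$ papers, of which $a_i$ lie in $\Pap_2$. The oracle assigns $n_i+a_i$ reviewers to this class. Let $r_i$ be the number of them reserved by random split. All but $|r_i-a_i|$ of these reviewers can be assigned within the class, at a loss of at most $2\alpha$ each. We have
\[
r_i-a_i=\big(r_i-\theta(n_i+a_i)\big)+(1-\theta)(\beta n_i-a_i).
\]
Here $a_i$ is hypergeometric, and so is $r_i$ given $\Pap_2$. Their variances are at most $n_i/4$ and $n_i/2$, so $\E|r_i-a_i|\le2\sqrt{n_i}$. By Cauchy--Schwarz, the sum over the classes is at most $2\sqrt{(3/\alpha)^dn}$. Dividing by $m\ge n$ gives the bound.
\end{proof}

\end{document}
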